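\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb R}
\def\EE{\mathbb E}
\def\cA{\mathcal A}
\def\cB{\mathcal B}
\def\cC{\mathcal C}
\def\cD{\mathcal D}
\def\cE{\mathcal E}
\def\cG{\mathcal G}
\def\cL{\mathcal L}
\def\cM{\mathcal M}
\def\cU{\mathcal U}
\def\fh{\mathfrak h}
\def\sd{\mathsf d}
\def\eps{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

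\title{Learning a Darcy Solution Operator Beyond the Oracle Rate:\\
A Sharp Product Rule for Training Size and Output Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the number $N$ of training pairs and the number $m$ of output observation points limit the accuracy of a learned operator. For outputs in $H^\sigma$ and errors in $H^\tau$, the bound of \citet{Kempf2026} for two-stage kernel surrogates stops at the oracle rate $m^{-(\sigma-\tau)/d}$, however large $N$ is. We determine how far this can be improved if the operator is known to be the forcing-to-solution map of a Darcy equation on a smooth domain. The unknown scalar coefficient lies in a ball of $H^{\sigma-1}$, $\sigma>2+d/2$, and equals one near the boundary.

Our main result is that the minimax error has order $(Nm)^{-(\sigma-\tau)/d}$ for $0\le\tau\le\sigma$. The lower bound holds for all training inputs and observation points. The upper bound holds with high probability for fully observed, sufficiently regular Mat\'ern inputs, with all outputs observed on the same sufficiently fine quasi-uniform set, provided that $N\ge C\log m$. It is attained by a nonlinear fit of the coefficient and tolerates algebraically small data errors. For Mat\'ern inputs of higher regularity we also find the sharp dependence of the $L_2$ error on the number of input observations.

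We further show that the fine scales of the training inputs are needed. If the inputs range over a bounded subset of $C^\infty$ and the data have algebraic precision, then no number of training pairs improves the oracle exponent.
\end{abstract}

\section{Introduction}\label{sec:intro}

A data set for operator learning has a size and a resolution. It consists of $N$ input-output pairs of an operator $\cG$, and each output is recorded at $m$ points of a domain $\cD\subseteq\R^d$. Often the points are the same for all pairs, because they are the positions of installed sensors or the nodes of a stored grid. It is then natural to ask how a budget should be divided between $N$ and $m$, and whether more of one can make up for less of the other.

\citet{Kempf2026} poses the allocation question for the two-stage kernel method of \citet{Batlle2024}, which first predicts the $m$ output values and then reconstructs a function from them. For outputs in $H^\sigma(\cD)$, his bound on the $H^\tau$ error is the sum of a learning term and a reconstruction term of order $m^{-(\sigma-\tau)/d}$. The latter is the error of an \emph{oracle} that is handed the exact output values. His allocation rule lets $N$ grow like a power of $m$, with the oracle rate as its target. This analysis uses only the smoothness of $\cG$. His examples, however, are solution operators of elliptic equations, and these have more structure.

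That structure is known to help. \citet{Boulle2023a}, \citet{Boulle2023b}, \citet{Schaefer2024} and \citet{Chen2026} bound the number of pairs needed to learn an elliptic solution operator, in some settings by a power of the logarithm of the accuracy. In these results the outputs are available at the resolution that the target accuracy requires. \citet{Long2024} and \citet{Hosseini2025} learn the equation from point values and then solve it. The second paper proves worst-case error bounds and reports large empirical gains for scarce data. \citet{Subedi2026} ask when accuracy on a training grid carries over to a finer grid. To our knowledge, no earlier result gives the optimal joint dependence on $N$ and $m$ for an elliptic operator observed at fixed points.

Our main contribution is this dependence for the map $u\mapsto v$ defined by $-\dv(a\nabla v)=u$ with zero boundary values. The scalar coefficient $a$ is unknown, lies in a ball of $H^{\sigma-1}$ with $\sigma>2+d/2$, and equals one near the boundary. Let the training inputs be fully observed, sufficiently regular Gaussian fields of Mat\'ern type. Let the outputs be observed exactly on any sufficiently fine quasi-uniform set, and let $N\ge C\log m$. Then, with high probability,
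\[
 \text{minimax error in }H^\tau(\cD)\ \asymp\ (Nm)^{-(\sigma-\tau)/d},\qquad 0\le\tau\le\sigma,
\]
see Corollary~\ref{cor:budget}. So $N$ outputs on one coarse grid are worth as much as $Nm$ freely placed observations. The oracle rate improves by the factor $N^{-(\sigma-\tau)/d}$, and by no more. There is no logarithmic loss, and $a$ need not be close to a constant. Corollary~\ref{cor:input} adds the input resolution, and Theorem~\ref{thm:smooth} shows that for $C^\infty$ inputs and data of algebraic precision the oracle exponent cannot be improved.

The lower bounds use the Borsuk--Ulam argument familiar from nonlinear widths \citep{DeVore1989}. Most of the work goes into the upper bound. The data see a perturbation of $a$ through products of the gradient of a solution with the gradient of a Green's function. We combine the Green's functions into $m$ localized windows, and show that within every window the $N$ solutions resolve about $N$ degrees of freedom. The physical principle is that of structured and random illumination in imaging \citep{Gustafsson2000,Fannjiang2010}. Localized functions adapted to an elliptic operator and a point set appear in numerical homogenization \citep{Owhadi2014}. Our Gaussian estimate applies the theorem of \citet{Gordon1988} and is related to the bounds for random sections of ellipsoids of \citet{Hinrichs2021}.

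Section~\ref{sec:setting} fixes the problem. Section~\ref{sec:tools} proves a sampling inequality for Gaussian inputs and constructs the windows. Section~\ref{sec:error} contains the upper and lower bounds and the resulting allocation rule. Section~\ref{sec:smooth} treats smooth inputs, and Section~\ref{sec:conclusion} lists what remains open.

\section{The Operator Learning Problem}\label{sec:setting}

We first describe the operators and the data, and then collect the elliptic estimates that we need.

\subsection{The Setting}

\begin{assumption}\label{ass}
The following conditions are in force throughout.
\begin{enumerate}
\item $\cD\subseteq\R^d$, $d\ge2$, is a bounded domain with $C^\infty$ boundary, and $\cD_0\subseteq\cD$ is compact with non-empty interior.
\item For some $\sigma>2+d/2$ and $\Lambda>0$, the unknown coefficient belongs to
\[
 \cC:=\{a\in H^{\sigma-1}(\cD):\ a\ge\tfrac12,\ \supp(a-1)\subseteq\cD_0,\ \|a-1\|_{H^{\sigma-1}}\le\Lambda\}.
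\]
\item \emph{Mat\'ern inputs} are independent copies $u_1,\dots,u_N$ of a centered stationary Gaussian field on $\R^d$ whose spectral density is bounded above and below by positive multiples of $(1+|\omega|^2)^{-r}$, where $r>\sigma-2+d/2$.
\end{enumerate}
\end{assumption}

Let $\cL_a:=-\dv(a\nabla\,\cdot\,)$ and let $\cG_a$ be its inverse under homogeneous Dirichlet conditions. The model class $\cM$ of test inputs is the unit ball of $H^{\sigma-2}(\cD)$. Note that $r>d$. Let $J\ge1$ be the largest integer smaller than $r-d/2$. Mat\'ern inputs lie in $H^{\sigma-2}(\cD)\cap C^J(\overline\cD)$ almost surely. Since $\cG_a$ is linear, rescaling them into $\cM$ would not change the information in exact data.

Given inputs $U=(u_1,\dots,u_N)$ and points $Y=\{y_1,\dots,y_m\}\subseteq\cD$, the data and the norm in which we measure their errors are
\[
 S(a):=\big(\cG_a(u_i)(y_j)\big)_{i,j}\in\R^{N\times m},\qquad
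 \|z\|_*^2:=\frac1N\sum_{i=1}^N\max_j|z_{ij}|^2 .
\]
The fill distance of $Y$ is $h_Y:=\sup_{x\in\cD}\dist(x,Y)$. A volume comparison gives $h_Y\ge c\,m^{-1/d}$.

\begin{definition}
For $0\le\tau\le\sigma$, the \emph{minimax error} is
\[
 \cE_\tau(U,Y):=\inf\ \sup_{a\in\cC}\ \sup_{u\in\cM}\|\cG_a(u)-\cA(u)\|_{H^\tau(\cD)},
\]
where the infimum runs over all rules that build a surrogate $\cA$ from $U$, $Y$ and $S(a)$.
\end{definition}

The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\tau$ and on the objects fixed in Assumption~\ref{ass}, unless we say otherwise. They never depend on $N$, $Y$ or $a$. We write $\ip fg=\int fg$ and $[\cL,\chi]w:=\cL(\chi w)-\chi\cL w$. We also fix functions $\psi_1,\dots,\psi_d\in C_c^\infty(\cD)$ with $\psi_k(x)=x_k$ near $\cD_0$.

\subsection{Elliptic Estimates}

Fix $0<\alpha<\min(1,\sigma-2-d/2)$. Then $\cC$ is compact in $C^{1,\alpha}(\overline\cD)$, and the maps
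\begin{equation}\label{eq:reg}
 \cG_a:L_2\to H^2,\qquad \cG_a:C^{0,\alpha}\to C^{2,\alpha},\qquad \cG_a:H^{\sigma-2}\to H^\sigma
\end{equation}
are bounded uniformly in $a\in\cC$. For the first two see \citet{Gilbarg2001}. The third follows by bootstrapping in $-\Delta v=(u+\nabla a\cdot\nabla v)/a$, because $H^{\sigma-2}$ multiplies $H^s$ into itself for $0\le s\le\sigma-2$. The Green's function $G_a$ is symmetric and satisfies
\begin{equation}\label{eq:green}
 |\nabla_xG_a(x,x')|\lesssim|x-x'|^{1-d},\qquad |\nabla_x\nabla_{x'}G_a(x,x')|\lesssim|x-x'|^{-d}
\end{equation}
\citep{Grueter1982,Dolzmann1995}. Thus $\cG_a$ maps finite measures into $W^{1,p}_0(\cD)$ for $p<d/(d-1)$, and $\cG_a\dv F:=-\int\nabla_{x'}G_a(\cdot,x')\cdot F(x')\,dx'$ is integrable for $F\in L_1(\cD)^d$.

For $a,a'\in\cC$ and $\gamma:=a-a'$ we have the resolvent identity
\begin{equation}\label{eq:res}
 \cG_af-\cG_{a'}f=\cG_{a'}\dv(\gamma\nabla\cG_af)=\cG_a\dv(\gamma\nabla\cG_{a'}f).
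\end{equation}
It is immediate for smooth $f$ and extends to measures by duality. Together with \eqref{eq:reg}, it shows that $S$ is continuous on $\cC$. Put $\|\gamma\|_{-1}:=\sup\{\ip\gamma w:\|w\|_{H^1(\cD)}\le1\}$. For $\gamma$ supported in $\cD_0$ this norm is equivalent to that of $H^{-1}(\R^d)$.

\begin{lemma}\label{lem:op}
For $a,a'\in\cC$, $u\in\cM$ and $0\le\tau\le\sigma$, we have $\|\cG_au-\cG_{a'}u\|_{H^\tau}\lesssim\|a-a'\|_{-1}^{1-\tau/\sigma}$.
\end{lemma}

\begin{proof}
For $f\in L_2$, identity \eqref{eq:res} gives
\[
 |\ip{\cG_au-\cG_{a'}u}{f}|=\Big|\int\gamma\,\nabla\cG_{a'}u\cdot\nabla\cG_af\Big|
 \lesssim\|\gamma\|_{-1}\|\cG_{a'}u\|_{C^2}\|\cG_af\|_{H^2}.
\]
By \eqref{eq:reg} this proves the case $\tau=0$. The case $\tau=\sigma$ is contained in \eqref{eq:reg}, and the others follow by interpolation.
\end{proof}

\section{Sampling Inequalities and Localized Windows}\label{sec:tools}

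This section develops two tools. The first describes what $N$ Mat\'ern inputs detect. The second describes how $m$ observation points can be focused on a small ball.

\subsection{A Sampling Inequality for Gaussian Inputs}

\begin{definition}
A \emph{mesh function} is a function $\fh:\R^d\to(0,\infty)$ with Lipschitz constant at most $1/10$ and $\fh\le1$ on $\cD$. An associated \emph{mesh} $\cB$ is a finite cover of $\cD$ by balls $B=B(x_B,R_B)$ with $x_B\in\cD$ and $R_B=\fh(x_B)$, such that the balls $\frac15B$ are disjoint.
\end{definition}

A mesh exists by Vitali's covering lemma. On $2B$ we have $\fh\asymp R_B$. Hence the balls $2B$ have bounded overlap, intersecting ones have comparable radii, and the number of balls satisfies $|\cB|\lesssim\int_{\bigcup B}\fh^{-d}$. We extend $\varphi\in L_1(\cD)$ by zero and define
\[
 \tn\varphi_s^2:=\sum_{B\in\cB}R_B^{2s-d}\|\varphi\|_{L_1(B)}^2,\qquad
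 \|\varphi\|_N^2:=\frac1N\sum_{i=1}^N\ip\varphi{u_i}^2 .
\]
Replacing $L_1(B)$ by $L_1(2B)$ gives an equivalent norm. The Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:dual}
 |\ip\varphi f|\le\tn\varphi_r\Big(\sum_{B\in\cB}R_B^{d-2r}\|f\|_{L_\infty(B)}^2\Big)^{1/2}.
\end{equation}

\begin{lemma}\label{lem:gauss}
Let $\cB$ be a mesh with $|\cB|\le cN$, where $c$ is sufficiently small. For Mat\'ern inputs, with probability at least $1-e^{-N/50}$,
\begin{equation}\label{eq:gauss}
 \|\varphi\|_{H^{-r}(\R^d)}\lesssim\|\varphi\|_N+(|\cB|/N)^{1/2}\,\tn\varphi_r
 \qquad\text{for all }\varphi\in L_1(\cD).
\end{equation}
\end{lemma}

\begin{proof}
Let $u$ be one copy of the field, and let $\Pi_B$ be the $L_2(B)$-orthogonal projection onto polynomials of degree less than $\lceil r\rceil$. We claim that
\begin{equation}\label{eq:osc}
 \EE\|u-\Pi_Bu\|_{L_\infty(B)}^2\lesssim R_B^{2r-d}.
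\end{equation}
The field $R_B^{d/2-r}u(x_B+R_B\,\cdot)$ has spectral density at most $C|\omega|^{-2r}$. Its part with frequencies $|\omega|>1$ has bounded second moment in $H^s(B(0,1))$ for any fixed $d/2<s<r-d/2$. The derivatives of order $\lceil r\rceil$ of the remaining part have bounded variance. Sobolev embedding and the Bramble--Hilbert lemma give \eqref{eq:osc}.

Let $\bar u$ be the conditional expectation of $u$ given $(\Pi_Bu)_{B\in\cB}$. It is a Gaussian field of rank at most $C|\cB|$. It is independent of $u-\bar u$, and $\Pi_B(u-\bar u)=0$. By Jensen's inequality and \eqref{eq:osc},
\[
 \EE\|u-\bar u\|_{L_\infty(B)}^2=\EE\|(I-\Pi_B)(u-\bar u)\|_{L_\infty(B)}^2
 \le\EE\|(I-\Pi_B)u\|_{L_\infty(B)}^2\lesssim R_B^{2r-d}.
\]
Let $T$ be the set of all $\varphi\in L_1(\cD)$ with $\EE\ip\varphi u^2=1$ and $\tn\varphi_r\le\eta(N/|\cB|)^{1/2}$. On $T$ we have $\EE\ip\varphi{\bar u}^2\le1$. We use the rank bound for $\bar u$ and \eqref{eq:dual} for $u-\bar u$, and obtain
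\[
 w(T):=\EE\sup_{\varphi\in T}\ip\varphi u\le C|\cB|^{1/2}+C\eta N^{1/2}\le\tfrac14N^{1/2}
\]
if $c$ and $\eta$ are small.

The theorem of \citet{Gordon1988}, for $N$ independent copies of a separable centered Gaussian process of unit variance, states that $\inf_TN^{1/2}\|\varphi\|_N\ge(N-1)^{1/2}-w(T)-s$ with probability at least $1-e^{-s^2/2}$. We may assume $N\ge2$. The choice $s=N^{1/2}/5$ gives $\|\varphi\|_N\ge1/4$ on $T$. By homogeneity, every $\varphi$ then satisfies
\[
 (\EE\ip\varphi u^2)^{1/2}\le4\|\varphi\|_N+\eta^{-1}(|\cB|/N)^{1/2}\tn\varphi_r .
\]
The left-hand side is equivalent to $\|\varphi\|_{H^{-r}(\R^d)}$.
\end{proof}

For solutions of an elliptic equation, the last term in \eqref{eq:gauss} can be traded for a norm of the source.

\begin{proposition}\label{prop:elliptic}
There is $c_1>0$ such that Lemma~\ref{lem:gauss} applies whenever $|\cB|\le c_1N$, and on the event \eqref{eq:gauss} the following holds. For all $a'\in\cC$ and $F\in L_1(\cD)^d$, the function $\varphi=\cG_{a'}\dv F$ satisfies
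\[
 \|\varphi\|_{H^{-r}}+\tn\varphi_r\lesssim\|\varphi\|_N+\tn F_{r+1}.
\]
\end{proposition}

\begin{proof}
Fix $B\in\cB$ with radius $R$. Write $\varphi=\varphi_1+\varphi_2$ with $\varphi_1:=\cG_{a'}\dv(F\mathbf 1_{2B})$. By \eqref{eq:green}, $\|\varphi_1\|_{L_1(2B)}\lesssim R\|F\|_{L_1(2B)}$. The function $\varphi_2$ solves $\cL_{a'}\varphi_2=0$ in $2B\cap\cD$ and vanishes on $2B\cap\partial\cD$. Local boundedness and Caccioppoli's inequality give $R\|\nabla\varphi_2\|_{L_1(B)}\lesssim\|\varphi_2\|_{L_1(2B)}$.

Put $\|f\|_B:=\sup\{\ip fw:w\in C_c^\infty(B),\ |w|_{H^r(\R^d)}\le1\}$. Since $r>d/2$, we have $\|f\|_B\lesssim R^{r-d/2}\|f\|_{L_1(B)}$. On the unit ball, $W^{1,1}$ embeds compactly into $L_1$. Ehrling's lemma and scaling therefore give, for every $\eta>0$,
\[
 \|f\|_{L_1(B)}\le\eta\big(R\|\nabla f\|_{L_1(B)}+\|f\|_{L_1(B)}\big)+C_\eta R^{d/2-r}\|f\|_B .
\]
We apply this to $\varphi_2=\varphi-\varphi_1$ and obtain
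\[
 \|\varphi\|_{L_1(B)}\le C\eta\|\varphi\|_{L_1(2B)}+C_\eta\big(R^{d/2-r}\|\varphi\|_B+R\|F\|_{L_1(2B)}\big).
\]
By bounded overlap, $\|\sum_Bw_B\|_{H^r}^2\lesssim\sum_B|w_B|_{H^r}^2$ for $w_B\in C_c^\infty(B)$. By duality, $\sum_B\|\varphi\|_B^2\lesssim\|\varphi\|_{H^{-r}}^2$. We multiply the last display by $R^{r-d/2}$, square, sum over $B$, and absorb the first term by taking $\eta$ small. This gives
\[
 \tn\varphi_r\lesssim\|\varphi\|_{H^{-r}}+\tn F_{r+1}.
\]
Now we insert \eqref{eq:gauss} and absorb once more, which is possible for small $c_1$.
\end{proof}

\subsection{Localized Windows}

We now introduce a small parameter $\eps>0$. The constants in $\lesssim$ and $\asymp$ do not depend on it, and constants that do are written $C_\eps$ or $c_\eps$. Let $0<\rho\le\eps$ and $h_Y\le\eps\rho$. We call $y\in Y$ \emph{interior} if $B(y,5\rho)\subseteq\cD$. For such a point we put
\[
 B_y:=B(y,\rho),\qquad \ell(x):=\rho+|x-y|,\qquad A:=2r+2d+2 .
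\]

\begin{lemma}\label{lem:window}
Let $\eps$ be sufficiently small and let $y$ be interior. There is a set $Z\subseteq Y\setminus B(y,3\rho/2)$, with at most $C_\eps$ points in every shell $\{t\le\ell\le2t\}$, that has the following property. Put $Z_0:=Z\cup\{y\}$, $Z_k:=Z$ for $1\le k\le d$, and $\sd_k:=\min(\ell/4,\dist(\cdot,Z_k))$. For every $a\in\cC$ and $0\le k\le d$ there is a measure $\nu_{y,k}$ on $Z_k$, of total variation at most $C\rho^{d-1}$, such that $g_{y,k}:=\cG_a\nu_{y,k}$ satisfies
\begin{align}
 |\nabla g_{y,k}|&\lesssim(\rho/\ell)^A(\ell/\sd_k)^{d-1}&&\text{in }\cD,\label{eq:decay}\\
 |\nabla g_{y,k}-\mathbf e_k|+\rho|\nabla^2g_{y,k}|&\lesssim\eps&&\text{in }B_y,\text{ if }k\ge1,\label{eq:flat}\\
 \cL_ag_{y,0}&=\rho^{d-1}\delta_y&&\text{in }B(y,3\rho/2).\label{eq:pole}
\end{align}
Here $\mathbf e_k$ is the $k$-th unit vector.
\end{lemma}

\begin{proof}
We cut off a local solution, replace the resulting source by point masses, and push the error outwards one annulus at a time.

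Let $t_j:=4^j\rho$ and $\chi_j:=\chi((\cdot-y)/t_j)$, where $\chi\in C_c^\infty(B(0,3))$ equals one on $B(0,2)$. Let $A_j:=\{x\in\cD:2t_j\le|x-y|\le3t_j\}$. Only finitely many $A_j$ are non-empty. Move each point of a maximal $\eps t_j$-separated subset of $A_j$ to a nearest point of $Y$. This yields a measurable map $\pi_j:A_j\to Y$ with at most $C_\eps$ values and $|\pi_j(x)-x|\le2\eps t_j$. Since $\cD$ is smooth, $x$ and $\pi_j(x)$ are joined in $\cD$ by a curve of length at most $C\eps t_j$. For small $\eps$ this curve stays in $\{7t_j/4\le|\cdot-y|\le7t_j/2\}$. We set $Z:=\bigcup_j\pi_j(A_j)$.

For $k\ge1$, let $\psi$ solve $\cL_a\psi=0$ in $B(y,4\rho)$ with boundary values $(x-y)_k$. Since $\cL_a(\psi-(x-y)_k)=\partial_ka$, rescaled Schauder estimates give $|\nabla\psi-\mathbf e_k|+\rho|\nabla^2\psi|\lesssim\rho\le\eps$. For $k=0$, let $\psi$ be $\rho^{d-1}G_a(\cdot,y)$ minus its value at a point of $A_0$. In both cases $|\psi|+\rho|\nabla\psi|\lesssim\rho$ on $A_0$. Define recursively
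\[
 f_0:=[\cL_a,\chi_0]\psi,\qquad \nu_j:=(\pi_j)_\#(f_j\,dx),\qquad
 z_j:=\cG_a(f_j-\nu_j),\qquad f_{j+1}:=-[\cL_a,\chi_{j+1}]z_j .
\]
Then $f_j$ is supported in $A_j$, and $\cL_a(\chi_{j+1}z_j)=f_j-\nu_j-f_{j+1}$. By telescoping,
\[
 g_{y,k}:=\chi_0\psi-\sum_j\chi_{j+1}z_j\quad\text{satisfies}\quad
 \cL_ag_{y,k}=\nu_{y,k}:=\chi_0\cL_a\psi+\sum_j\nu_j .
\]
This function has zero boundary values, so it equals $\cG_a\nu_{y,k}$, and \eqref{eq:pole} holds.

Let $M_j:=t_j\|f_j\|_{L_\infty}$. Then $M_0\lesssim1$, and $\nu_j$ has total variation at most $Ct_j^{d-1}M_j$. We have
\[
 z_j(x)=\int_{A_j}\big(G_a(x,x')-G_a(x,\pi_j(x'))\big)f_j(x')\,dx'.
\]
Integrating \eqref{eq:green} along the curves above gives
\begin{equation}\label{eq:zj}
 |z_j|+t_j|\nabla z_j|\lesssim\eps\,t_jM_j\qquad\text{outside }\Sigma_j:=\{3t_j/2<|\cdot-y|<4t_j\}.
\end{equation}
Thus $M_{j+1}\le C\eps M_j$. For small $\eps$ we get $M_j\lesssim(\rho/t_j)^A$, which also bounds the total variation of $\nu_{y,k}$.

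Inside $\Sigma_j$ we have $\chi_{j+1}=1$ and $\ell\asymp t_j$, and the first bound in \eqref{eq:green} gives $|\nabla z_j|\lesssim M_j(\ell/\sd_k)^{d-1}$. The term $\chi_{j+1}z_j$ vanishes at $x$ unless $t_j\gtrsim\ell(x)$. Summing over $j$ proves \eqref{eq:decay}. Finally, in $B(y,3\rho/2)$ the function $g_{y,k}-\psi=-\sum_jz_j$ solves the homogeneous equation, and its gradient is $O(\eps)$ by \eqref{eq:zj}. Interior Schauder estimates give \eqref{eq:flat}.
\end{proof}

We pair each window with a mesh of width about $h$ at distance $\rho$ from $y$. It is refined towards the poles of the window and becomes coarse far from $y$. For $0<h\le\rho/8$ and $0\le k\le d$, put
\begin{equation}\label{eq:mesh}
 \beta:=\min(1,h\ell/\rho^2),\qquad q:=\sd_k/\ell+\beta^d,\qquad \fh:=c_0\,\ell\beta\,q^{1-1/d}.
\end{equation}
This function does not depend on $a$. For continuous $\gamma$, let $\gamma_h(x):=\sup_{|x'-x|\le h}|\gamma(x')|$.

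\begin{lemma}\label{lem:mesh}
For a small $c_0>0$ that depends only on $\cD$, the function $\fh$ is a mesh function. Its mesh satisfies $|\cB|\le C_\eps((\rho/h)^d+\log(1/\rho))$, and for all continuous $\gamma$ supported in $\cD_0$,
\begin{equation}\label{eq:source}
 \tn{\gamma\nabla g_{y,k}}_{r+1}^2\le C_\eps h^{2r+2}\int_{\R^d}(\rho/\ell)^{2d}\gamma_h^2 .
\end{equation}
Let $B\in\cB$ meet $B_y$. If $k\ge1$, then $R_B\asymp h$. If $k=0$, then $R_B\asymp h\,q(x_B)^{1-1/d}$, and $|x-y|\lesssim\rho\,q(x_B)$ for $x\in B$.
\end{lemma}

\begin{proof}
Write $\sd=\sd_k$. We have $\beta^d\le q\le2$, $|\nabla(\ell\beta)|\le2$ and $|\nabla q|\le(d+2)/\ell$. Hence $|\nabla\fh|\le(d+6)c_0$ and $c_0\ell\beta^d\le\fh\le c_0\ell q$. So $\fh$ is a mesh function for small $c_0$, we have $\ell\asymp\ell(x_B)$ on each $B$, and $\sd+\fh\asymp\ell q$. If $B$ meets $B_y$, then $|x_B-y|\le5\rho/4$. There $\ell\asymp\rho$ and $\beta\asymp h/\rho$, while $\sd\asymp\rho$ for $k\ge1$ and $\sd\asymp|x_B-y|$ for $k=0$. This proves the last two assertions.

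Next, note that
\begin{equation}\label{eq:poles}
 \sd(x)^{1-d}\lesssim\ell(x)^{1-d}+\sum_{z\in Z_k,\ |x-z|<\ell(x)/4}|x-z|^{1-d},
\end{equation}
and that at most $C_\eps$ points $z$ occur as $x$ runs through a shell $2^j\rho\le\ell\le2^{j+1}\rho$. Since $\fh^{-d}\lesssim(\ell\beta)^{-d}(\ell/\sd)^{d-1}$, the integral of $\fh^{-d}$ over this shell is at most $C_\eps(1+2^{-jd}(\rho/h)^d)$. The mesh meets $O(\log(1/\rho))$ shells, which gives the bound on $|\cB|$.

Fix $B\in\cB$, and evaluate $\ell,\sd,\beta,q$ at $x_B$. The mean of $\sd(\cdot)^{1-d}$ over $B$ is at most $C_\eps(\sd+R_B)^{1-d}$. This is clear if $\sd\ge2R_B$, and follows from \eqref{eq:poles} otherwise. By \eqref{eq:decay} and $(r+1)(1-1/d)\ge d-1$,
\[
 R_B^{r+1-d}\|\nabla g_{y,k}\|_{L_1(B)}\le C_\eps(\rho/\ell)^AR_B^{r+1}q^{1-d}
 \le C_\eps(\rho/\ell)^A(\ell\beta)^{r+1}\le C_\eps h^{r+1}(\rho/\ell)^{2d},
\]
where the last step uses $\ell\beta\le h(\ell/\rho)^2$. Moreover,
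\[
 R_B^d\|\gamma\|_{L_\infty(B)}^2\lesssim(1+R_B/h)^d\int_B\gamma_h^2\lesssim(\ell/\rho)^{2d}\int_B\gamma_h^2 .
\]
Multiplying this by the square of the previous estimate and summing over $B$ proves \eqref{eq:source}.
\end{proof}

\section{Error Analysis and Budget Allocation}\label{sec:error}

We first show that the data determine the coefficient down to the scale $h_YN^{-1/d}$. We then prove the matching lower bound and read off the allocation rule.

\subsection{The Upper Bound}

\begin{theorem}\label{thm:stab}
There are $h_0,C_0,C,c>0$ with the following property. Let $Y\subseteq\cD$ have $m\ge2$ points and fill distance $h_Y\le h_0$. Let $N\ge C_0\log m$ and $h\ge h_YN^{-1/d}$. For Mat\'ern inputs, with probability at least $1-e^{-cN}$,
\[
 \|a-a'\|_{-1}\le C\big(h^\sigma+h^{-r}\|S(a)-S(a')\|_*\big)\qquad\text{for all }a,a'\in\cC .
\]
\end{theorem}

\begin{proof}
We fix $\eps$ at the end, in terms of constants that do not depend on it. We require $\eps<1/4$ and $7\eps<\dist(\cD_0,\partial\cD)$, put $h_0:=\eps^2$, and choose $C_0$ large depending on $\eps$. Replacing $h$ by $C_0h$ changes only $C$, so we may assume $h\ge C_0h_YN^{-1/d}$. We may also assume $h\le\eps/8$, because $\cC$ is bounded. Put
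\[
 \rho:=\max(h_Y/\eps,\,8h)\le\eps .
\]
Take a maximal $\rho/4$-separated subset of $Y$. The balls of radius $\rho/2$ around its points cover $\cD$, and the balls $B_y$ have bounded overlap. Every $y$ for which $B_y$ meets $\cD_0$ is interior. Sums over $y$ run over the interior points of this subset, of which there are $O(\rho^{-d})$.

\emph{Step 1: The good event.} Each such $y$ has two meshes \eqref{eq:mesh}, one for $k=0$ and one for $k\ge1$. Since $1/\rho\lesssim m^{1/d}$, Lemma~\ref{lem:mesh} gives $|\cB|\le C_\eps(C_0^{-d}N+\log m)\le c_1N$. We require \eqref{eq:gauss} for all these meshes. This fails with probability at most $2me^{-N/50}$.

The set $\{\cL_{a'}\psi_k:a'\in\cC,\ 1\le k\le d\}$ is bounded in $H^{\sigma-2}$. Hence it has a finite $\eps$-net in $C^{0,\alpha}$ that consists of functions in $C^\infty(\overline\cD)$. These functions belong to the Cameron--Martin space $H^r(\cD)$, so the $\eps$-ball of $C^J(\overline\cD)$ around each of them has positive probability \citep[Section 3.6]{Bogachev1998}. We require that each of these balls contains at least $c_\eps N$ training inputs. By Hoeffding's inequality this fails with probability at most $C_\eps e^{-c_\eps N}$. For large $C_0$ the total failure probability is at most $e^{-cN}$. The rest of the proof is deterministic.

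Fix $a,a'\in\cC$, and put $\gamma:=a-a'$, $\delta:=\|S(a)-S(a')\|_*$ and
\[
 E:=h\|\gamma_h\|_{L_2}+h^{-r}\delta,\qquad \Theta:=\eps\|\gamma\|_{-1}+C_\eps E,
\]
where $C_\eps$ may be enlarged finitely many times. Our goal is $\|\gamma\|_{-1}\lesssim\Theta$.

Among any $c_\eps N$ training inputs, one has a data discrepancy of at most $C_\eps\delta$. So for $1\le k\le d$ there is a training input $u^k$ such that $v_k:=\cG_{a'}u^k$ and $e_k:=\cG_au^k-v_k$ satisfy
\begin{equation}\label{eq:special}
 \|u^k\|_{C^J}\le C_\eps,\qquad\|v_k-\psi_k\|_{C^2}\lesssim\eps,\qquad
 \max_Y|e_k|\le C_\eps\delta,\qquad\cL_ae_k=\dv(\gamma\nabla v_k).
\end{equation}
Since $\nabla\psi_k=\mathbf e_k$ on $\cD_0$, the second bound implies
\begin{equation}\label{eq:swap}
 \Big|\int\gamma\,\nabla v_k\cdot\nabla w-\int\gamma\,\partial_kw\Big|\lesssim\eps\|\gamma\|_{-1}\|w\|_{H^2},
 \qquad w\in H^2(\cD).
\end{equation}

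Take the windows of Lemma~\ref{lem:window} for the coefficient $a$. By \eqref{eq:res},
\[
 \varphi_{y,k}:=(\cG_a-\cG_{a'})\nu_{y,k}=\cG_{a'}\dv(\gamma\nabla g_{y,k}),
\]
and therefore
\begin{equation}\label{eq:test}
 \int\gamma\,\nabla g_{y,k}\cdot\nabla w=-\ip{\varphi_{y,k}}{\cL_{a'}w},\qquad w\in C_c^2(\cD).
\end{equation}
By symmetry of the Green's functions, $\ip{\varphi_{y,k}}{u_i}=\int(\cG_au_i-\cG_{a'}u_i)\,d\nu_{y,k}$. The measure $\nu_{y,k}$ lives on $Y$, so $\|\varphi_{y,k}\|_N\lesssim\rho^{d-1}\delta$. Define
\[
 E_y:=h^{-r}\max_{0\le k\le d}\big(\|\varphi_{y,k}\|_{H^{-r}}+\tn{\varphi_{y,k}}_r\big),
\]
where each norm is taken on the mesh that belongs to $(y,k)$. We apply Proposition~\ref{prop:elliptic} and \eqref{eq:source}, and use $\sum_y(1+|x-y|/\rho)^{-2d}\lesssim1$. This gives
\begin{equation}\label{eq:Ey}
 \sum_yE_y^2\le C_\eps\big(h^2\|\gamma_h\|_{L_2}^2+h^{-2r}\rho^{d-2}\delta^2\big)\le C_\eps E^2 .
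\end{equation}

\emph{Step 2: Scales below $\rho$.} Let $\|w\|_{2,\rho}:=\sum_{j=0}^2\rho^{j-2}\|\nabla^jw\|_{L_2(\cD)}$. We claim that
\begin{equation}\label{eq:fine}
 \Big|\int\gamma\,\partial_kw\Big|\lesssim\Theta\,\|w\|_{2,\rho},\qquad w\in H^2(\cD),\quad1\le k\le d .
\end{equation}
A partition of unity gives $w=\sum_yw_y$ near $\cD_0$, with $\supp w_y\subseteq B(y,3\rho/4)$ and $\sum_y\|w_y\|_{2,\rho}^2\lesssim\|w\|_{2,\rho}^2$. Let $\tilde w_y\in C_c^\infty(B_y)$ be the mollification of $w_y$ at scale $h$. By \eqref{eq:test},
\[
 \int\gamma\,\partial_kw=\int\gamma\sum_y(\mathbf e_k-\nabla g_{y,k})\cdot\nabla w_y
 +\sum_y\int\gamma\,\nabla g_{y,k}\cdot\nabla(w_y-\tilde w_y)-\sum_y\ip{\varphi_{y,k}}{\cL_{a'}\tilde w_y}.
\]
By \eqref{eq:flat}, the sum in the first integral has $H^1$ norm at most $C\eps\|w\|_{2,\rho}$. The second term is at most $Ch\|\gamma\|_{L_2}\|w\|_{2,\rho}$ in absolute value. For the third, note that
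\[
 |\cL_{a'}\tilde w_y(x)|^2\lesssim h^{-d}\int_{B(x,h)}\big(|\nabla w_y|^2+|\nabla^2w_y|^2\big),
\]
and that the mesh balls meeting $B_y$ have radii $R_B\asymp h$. So \eqref{eq:dual} gives $|\ip{\varphi_{y,k}}{\cL_{a'}\tilde w_y}|\lesssim E_y\|w_y\|_{H^2}$. Now \eqref{eq:fine} follows from \eqref{eq:Ey}.

\emph{Step 3: From point values to local averages.} Fix $k$ and write $u,v,e$ for $u^k,v_k,e_k$. We know that $e$ is small at the points $y$. We use the windows with a pole to show that it is also small on average around them.

Let $s$ be $g_{y,0}$ minus its value at a point of the annulus $\{\rho/2\le|x-y|\le\rho\}$. By \eqref{eq:decay}, \eqref{eq:pole} and interior estimates, $\|s\|_{L_1(B_y)}\lesssim\rho^{d+1}$, and $|s|+\rho|\nabla s|+\rho^2|\nabla^2s|\lesssim\rho$ on the annulus. Let $\zeta\in C_c^\infty(B(y,3\rho/4))$ be a rescaled fixed cutoff that equals one on $B(y,\rho/2)$. Then
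\[
 \cL_a(\zeta s)=\rho^{d-1}(\delta_y-\mu_y),\qquad\mu_y:=-\rho^{1-d}[\cL_a,\zeta]s .
\]
The function $\mu_y$ is supported in $B_y$ and satisfies $|\mu_y|\lesssim\rho^{-d}$. Testing with a constant gives $\int\mu_y=1$. Put $\tilde v:=v-v(y)$ and
\[
 W_y:=\nabla v\cdot\nabla(\zeta s)-\nabla s\cdot\nabla(\zeta\tilde v)=\nabla\zeta\cdot(s\nabla v-\tilde v\nabla s).
\]
Testing with $e$, and using \eqref{eq:special} and \eqref{eq:test}, we obtain
\begin{equation}\label{eq:avg}
 \rho^{d-1}\big(\ip e{\mu_y}-e(y)\big)=\int\gamma\,\nabla v\cdot\nabla(\zeta s)
 =-\ip{\varphi_{y,0}}{\cL_{a'}(\zeta\tilde v)}+\int\gamma W_y .
\end{equation}

Consider the first term on the right. Let $P$ be the Taylor polynomial of $u$ at $y$ of degree $J-1$. Then $\cL_{a'}(\zeta\tilde v)=\zeta P+f$ with $f:=\zeta(u-P)+[\cL_{a'},\zeta]\tilde v$, and
\[
 \|\zeta P\|_{H^r}\le C_\eps\rho^{d/2-r},\qquad |f(x)|\le C_\eps\rho^{-1}(|x-y|/\rho)^J\,\mathbf 1_{B_y}(x).
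\]
Put $p:=2J-2r(1-1/d)$. Since $J\ge r-d/2-1$ and $r>d$, we have $p>-d$. On a mesh ball $B$ that meets $B_y$, Lemma~\ref{lem:mesh} gives $|x-y|/\rho\lesssim q(x_B)\le2$. Hence
\[
 \sum_BR_B^{d-2r}\|f\|_{L_\infty(B)}^2
 \le\frac{C_\eps}{h^{2r}\rho^2}\sum_{B\cap B_y\ne\emptyset}R_B^d\,q(x_B)^p
 \le\frac{C_\eps}{h^{2r}\rho^2}\int_{2B_y}\Big(1+\Big(\frac{|x-y|}\rho\Big)^p\Big)dx
 \le\frac{C_\eps\rho^{d-2}}{h^{2r}}.
\]
We use the $H^{-r}$ norm of $\varphi_{y,0}$ for $\zeta P$ and \eqref{eq:dual} for $f$. As $h\le\rho\le1$, this gives
\begin{equation}\label{eq:first}
 |\ip{\varphi_{y,0}}{\cL_{a'}(\zeta\tilde v)}|\le C_\eps\rho^{d/2-1}E_y .
\end{equation}

For the second term, note that $|W_y|+\rho|\nabla W_y|\lesssim1$. By \eqref{eq:pole} and $\tilde v(y)=0$, we have $\int aW_y=\int\zeta s\,\cL_av=O(\rho^{d+1})$. Since $a$ is Lipschitz, also $\int W_y=O(\rho^{d+1})$. Thus $W_y-\kappa_y\zeta$ has mean zero for some $|\kappa_y|\lesssim\rho$. By Bogovskii's theorem, a function of mean zero in $H_0^1$ of the unit ball is the divergence of a field in $H^2_0$ with comparable or smaller norm \citep[Section III.3]{Galdi2011}. After rescaling,
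\[
 W_y=\dv\mathbf w_y+\kappa_y\zeta,\qquad\mathbf w_y\in H_0^2(B_y)^d,\qquad
 \|\mathbf w_y\|_{2,\rho}+\rho^{-1}\|\kappa_y\zeta\|_{H^1}\lesssim\rho^{d/2-1}.
\]
For numbers $b_y$ with $\sum_yb_y^2=1$, we apply \eqref{eq:fine} to the components of $\sum_yb_y\mathbf w_y$. By bounded overlap and $\rho\le\eps$, this gives $|\sum_yb_y\int\gamma W_y|\lesssim\rho^{d/2-1}\Theta$. Therefore $\sum_y|\int\gamma W_y|^2\lesssim\rho^{d-2}\Theta^2$. We combine this with \eqref{eq:avg}, \eqref{eq:first}, \eqref{eq:Ey} and $|e(y)|\le C_\eps\delta\le C_\eps E$, and obtain
\begin{equation}\label{eq:averages}
 \rho^d\sum_y\ip e{\mu_y}^2\lesssim\Theta^2 .
\end{equation}

\emph{Step 4: Scales above $\rho$.} The balls $B_y$ with interior centers cover $\cD$ up to a boundary strip of width $6\rho$. Poincar\'e's inequality on these balls and Friedrichs' inequality on the strip give
\begin{equation}\label{eq:poincare}
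 \|w\|_{L_2}^2\lesssim\rho^2\|\nabla w\|_{L_2}^2+\rho^d\sum_y\ip w{\mu_y}^2,\qquad w\in H_0^1(\cD).
\end{equation}
Let $\lambda:=(\theta/\rho)^2$ with $0<\theta<1$. Using the Dirichlet resolvent, split $e=e'+e''$ with $e':=(\cL_a+\lambda)^{-1}\cL_ae$ and $e'':=\lambda(\cL_a+\lambda)^{-1}e$. The energy estimate gives $\rho\|\nabla e''\|_{L_2}\lesssim\theta\|e\|_{L_2}$.

For $f\in L_2$, the function $z:=(\cL_a+\lambda)^{-1}f$ satisfies $\|z\|_{2,\rho}\lesssim\theta^{-2}\|f\|_{L_2}$, and $\ip{e'}f=-\int\gamma\nabla v\cdot\nabla z$. So \eqref{eq:swap} and \eqref{eq:fine} give $\|e'\|_{L_2}\lesssim\theta^{-2}\Theta$. We also have $\rho^d\sum_y\ip{e'}{\mu_y}^2\lesssim\|e'\|_{L_2}^2$. Applying \eqref{eq:poincare} to $e''$ and using \eqref{eq:averages}, we find $\|e\|_{L_2}\lesssim\theta\|e\|_{L_2}+\theta^{-2}\Theta$. For a small $\theta$ that does not depend on $\eps$, this yields
\[
 \|e_k\|_{L_2}\lesssim\Theta,\qquad1\le k\le d .
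\]

\emph{Step 5: Conclusion.} Let $\|w\|_{H^1(\cD)}\le1$. Put $w_k:=-\chi\,\partial_k\cG_1w$, where now $\chi\in C_c^\infty(\cD)$ equals one near $\cD_0$. Then $\|w_k\|_{H^2}\lesssim1$ and $\sum_k\partial_kw_k=w$ on $\cD_0$. By \eqref{eq:swap} and \eqref{eq:special},
\[
 \ip\gamma w=-\sum_k\ip{e_k}{\cL_aw_k}+O(\eps\|\gamma\|_{-1}).
\]
Thus $\|\gamma\|_{-1}\le C\eps\|\gamma\|_{-1}+C_\eps E$, with $C$ independent of $\eps$. We now fix $\eps$ so that $C\eps\le1/2$, and get $\|\gamma\|_{-1}\lesssim E$.

Sobolev embedding on cubes of side $h$ gives $\|\gamma_h\|_{L_2}\lesssim\|\gamma\|_{L_2}+h^{\sigma-1}\|\gamma\|_{H^{\sigma-1}}$. Interpolation between $H^{-1}$ and $H^{\sigma-1}$ gives $\|\gamma\|_{L_2}\lesssim\|\gamma\|_{-1}^{1-1/\sigma}$. Hence
\[
 \|\gamma\|_{-1}\lesssim h\|\gamma\|_{-1}^{1-1/\sigma}+h^\sigma+h^{-r}\delta,
\]
and Young's inequality completes the proof.
\end{proof}

The theorem leads directly to a surrogate. Given data $z\in\R^{N\times m}$, choose
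\begin{equation}\label{eq:estimator}
 \hat a\in\operatorname*{arg\,min}_{a'\in\cC}\|S(a')-z\|_*,\qquad\cA:=\cG_{\hat a}.
\end{equation}
A minimizer exists because $\cC$ is compact and $S$ is continuous.

\begin{corollary}\label{cor:upper}
Under the assumptions of Theorem~\ref{thm:stab} and on its event, the following holds for all $a\in\cC$, all data with $\|z-S(a)\|_*\le\delta$, and all $0\le\tau\le\sigma$:
\[
 \sup_{u\in\cM}\|\cG_a(u)-\cA(u)\|_{H^\tau}\lesssim(h^\sigma+h^{-r}\delta)^{1-\tau/\sigma}.
\]
\end{corollary}

\begin{proof}
We have $\|S(\hat a)-S(a)\|_*\le2\delta$. Apply Theorem~\ref{thm:stab} and Lemma~\ref{lem:op}.
\end{proof}

\subsection{The Lower Bound}

Fix a non-zero $b\in C_c^\infty(B(0,1))$ with $\int b=0$. A \emph{bump space} of scale $h\le1$ is the span $V$ of finitely many functions $b((\cdot-x_j)/h)$, where the balls $B(x_j,h)\subseteq\cD_0$ are disjoint. For $\gamma\in V$,
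\begin{equation}\label{eq:bump}
 \|\gamma\|_{-1}\lesssim h\|\gamma\|_{L_2},\qquad\|\partial_1\gamma\|_{L_2}\asymp h^{-1}\|\gamma\|_{L_2},\qquad
 \|\gamma\|_{H^s}\asymp h^{-s}\|\gamma\|_{L_2}\quad(0\le s\le\sigma).
\end{equation}
The first bound is Poincar\'e's inequality on each ball. The second, and the upper bound in the third for integer orders, follow by scaling. The remaining cases follow from these by interpolation.

\begin{lemma}\label{lem:sep}
There is $\eta>0$ such that the following holds for every bump space $V$ of scale $h$. If $\gamma\in V$ and $\|\gamma\|_{L_2}=\eta h^{\sigma-1}$, then $1\pm\gamma\in\cC$ and
\[
 \sup_{u\in\cM}\|\cG_{1+\gamma}u-\cG_{1-\gamma}u\|_{H^\tau}\gtrsim h^{\sigma-\tau},\qquad0\le\tau\le\sigma .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:bump}, $\|\gamma\|_{H^{\sigma-1}}\lesssim\eta$, so $1\pm\gamma\in\cC$ for small $\eta$. Let $u:=-\Delta\psi_1$, which is a fixed multiple of an element of $\cM$. Put $v:=\cG_{1-\gamma}u$ and $e:=\cG_{1+\gamma}u-v$. By \eqref{eq:res}, $v-\psi_1=-\cG_{1-\gamma}\partial_1\gamma$, so that $\|v-\psi_1\|_{C^2}\lesssim\eta$. Moreover,
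\[
 \cL_{1+\gamma}e=2\partial_1\gamma+2\dv\big(\gamma\nabla(v-\psi_1)\big).
\]
For small $\eta$, the second term has at most half the $L_2$ norm of the first. We fix such an $\eta$ and obtain $\|e\|_{H^2}\gtrsim h^{\sigma-2}$. Lemma~\ref{lem:op} and \eqref{eq:bump} give $\|e\|_{L_2}\lesssim h^\sigma$ and $\|e\|_{H^\sigma}\lesssim1$. We interpolate $H^2$ between $H^\tau$ and $H^\sigma$ if $\tau<2$, and between $L_2$ and $H^\tau$ if $\tau>2$. In both cases $\|e\|_{H^\tau}\gtrsim h^{\sigma-\tau}$.
\end{proof}

\begin{theorem}\label{thm:lower}
For all $N,m\ge1$, all inputs $u_1,\dots,u_N\in H^{\sigma-2}(\cD)$, all sets $Y\subseteq\cD$ of $m$ points and all $0\le\tau\le\sigma$,
\[
 \cE_\tau(U,Y)\gtrsim(Nm)^{-(\sigma-\tau)/d}.
\]
The same holds if each training pair has its own prescribed set of $m$ points.
\end{theorem}

\begin{proof}
There is a bump space of dimension $Nm+1$ and scale $h\asymp(Nm)^{-1/d}$. On its sphere $\|\gamma\|_{L_2}=\eta h^{\sigma-1}$, the map $\gamma\mapsto S(1+\gamma)\in\R^{Nm}$ is continuous. By the Borsuk--Ulam theorem, $S(1+\gamma)=S(1-\gamma)$ for some $\gamma$. Every rule returns the same surrogate for these two coefficients. Lemma~\ref{lem:sep} and the triangle inequality give the claim. The argument does not use that the points are shared.
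\end{proof}

\subsection{Budget Allocation}

We combine Theorem~\ref{thm:lower} with Corollary~\ref{cor:upper} for $h=C_1(Nm)^{-1/d}$. In this subsection the constants may also depend on $C_1$.

\begin{corollary}[Product rule]\label{cor:budget}
Let $h_Y\le\min(h_0,C_1m^{-1/d})$, $m\ge2$ and $N\ge C_0\log m$. For Mat\'ern inputs, with probability at least $1-e^{-cN}$,
\[
 \cE_\tau(U,Y)\asymp(Nm)^{-(\sigma-\tau)/d},\qquad0\le\tau\le\sigma .
\]
The surrogate \eqref{eq:estimator} attains this order. It still does so if the data have errors of size $\delta\lesssim(Nm)^{-(\sigma+r)/d}$.
\end{corollary}

Within this range, all divisions of the budget $Nm$ are equally good up to constants. At one end, a grid of fixed size suffices as $N\to\infty$. At the other end, $N$ is logarithmic in $m$.

The allocation rule of \citet{Kempf2026} has a third parameter, the number $n$ of input observations. Let $\cE_0(U,X,Y)$ be the minimax $L_2$ error when the training inputs and the test input are known only through their values on a set $X\subseteq\cD$ of $n$ points. The infimum now runs over rules that use only these values and $S(a)$, and the upper bound below is attained by one such rule for all $U$ in the event.

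\begin{corollary}[Input resolution]\label{cor:input}
In the setting of Corollary~\ref{cor:budget}, assume also that $h_X\le C_1n^{-1/d}$ and $r\ge\sigma(2\sigma+d-2)/4$. After enlarging $C_0$ if necessary, with probability at least $1-e^{-cN}$,
\[
 \cE_0(U,X,Y)\asymp(Nm)^{-\sigma/d}+n^{-(\sigma-2)/d}.
\]
\end{corollary}

\begin{proof}
For the upper bound we may assume that $n$ is large. Local polynomial reproduction \citep[Chapter 3]{Wendland2004} and kernel interpolation \citep[Chapter 11]{Wendland2004} produce, from values on $X$, functions $\tilde u_i$ and $\tilde u$ with
\[
 \|u_i-\tilde u_i\|_{L_\infty}\lesssim n^{-J/d}\|u_i\|_{C^J},\qquad
 \|u-\tilde u\|_{L_2}\lesssim n^{-(\sigma-2)/d}\quad(u\in\cM).
\]
For the second bound with general real $\sigma-2>d/2$, see also \citet[Section 3.3]{Kempf2026}. By Fernique's theorem and Chernoff's bound, $N^{-1}\sum_i\|u_i\|_{C^J}^2\lesssim1$ with probability at least $1-e^{-N}$.

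Let $\tilde S$ be the data map for the inputs $\tilde u_i$. The operators $\cG_{a'}$ are uniformly bounded on $L_\infty$, so $\|\tilde S(a')-S(a')\|_*\le Cn^{-J/d}$ for all $a'\in\cC$. Choose $\hat a\in\cC$ with $\|\tilde S(\hat a)-S(a)\|_*\le Cn^{-J/d}$, which is possible because $a$ qualifies. Set $\cA(u):=\cG_{\hat a}\tilde u$. Theorem~\ref{thm:stab} and Lemma~\ref{lem:op} bound the error by a multiple of
\[
 h^\sigma+h^{-r}n^{-J/d}+n^{-(\sigma-2)/d},\qquad h:=\max\big(C_1(Nm)^{-1/d},\,n^{-(\sigma-2)/(\sigma d)}\big).
\]
The condition on $r$ gives $J\ge r-d/2-1\ge(\sigma-2)(1+r/\sigma)$. Hence the middle term is at most the last one.

For the lower bound, Theorem~\ref{thm:lower} gives the first term. For the second, take $2n$ disjoint balls of radius $t\asymp n^{-1/d}$ in $\cD_0$. At least $n$ of them miss $X$. The sum $u$ of non-negative bumps of height $ct^{\sigma-2}$ on these balls lies in $\cM$ and vanishes on $X$. No rule distinguishes $u$ from $-u$, and $\int\cG_1u=\int u\,\cG_1(1)\gtrsim t^{\sigma-2}$.
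\end{proof}

\begin{remark}[Comparison with \citet{Kempf2026}]
We point out three differences.

\emph{(i) The oracle rate.} A two-stage surrogate with a linear reconstruction from $m$ values has its range in a subspace of dimension at most $m$. Its error over $\cM$ is at least $cm^{-(\sigma-\tau)/d}$, for every $N$ and every $a\in\cC$. To see this, take a bump space of dimension $m+1$ and scale $h\asymp m^{-1/d}$. Choose $v\ne0$ in it that is $H^\tau$-orthogonal to the subspace, and test with $u=\cL_av/\|\cL_av\|_{H^{\sigma-2}}$, using \eqref{eq:bump}. Choosing $v$ with $v|_Y=0$ instead gives the same bound for any oracle, linear or not, that reconstructs from the exact values $\cG_a(u)|_Y$ alone.

\emph{(ii) The schedule $N=m^\kappa$.} In the two-stage analysis, $\kappa$ has to exceed a threshold, and no value of $\kappa$ gives more than the oracle rate. In Corollary~\ref{cor:budget} the error has order $m^{-(1+\kappa)(\sigma-\tau)/d}$ for every $\kappa>0$.

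\emph{(iii) Assumptions.} The two-stage bounds apply to operators that need not come from a differential equation, and our gain relies on knowing the form of the equation. The physics-informed extension of \citet{Kempf2026} evaluates the differential operator and so needs its coefficients. Here $a$ is unknown.
\end{remark}

\section{Smooth Training Inputs}\label{sec:smooth}

Mat\'ern fields oscillate on all scales, and the proof of Theorem~\ref{thm:stab} uses this. A natural alternative is to train on the leading Fourier modes, or on a fixed number of smooth principal components. We show that the product rule then fails at every algebraic precision.

Fix positive numbers $K_0,K_1,\dots$. For a frequency $\Omega\ge1$, let
\[
 \cU_\Omega:=\{u\in C^\infty(\overline\cD):\|u\|_{C^j}\le K_j\Omega^j\text{ for all }j\ge0\}.
\]

\begin{theorem}\label{thm:smooth}
Let $\vartheta,K>0$ and $0\le\tau\le\sigma$. There is $c>0$, depending also on $\vartheta$, $K$ and $(K_j)$, with the following property. For every $\Omega\ge1$ and every set $Y\subseteq\cD$ of $m$ points, with $M:=m+\Omega^d$, there are $a_+,a_-\in\cC$ such that
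\[
 \sup_{u\in\cU_\Omega}\max_{y\in Y}|\cG_{a_+}u(y)-\cG_{a_-}u(y)|\le M^{-K},\qquad
 \sup_{u\in\cM}\|\cG_{a_+}u-\cG_{a_-}u\|_{H^\tau}\ge c\,M^{-(1+\vartheta)(\sigma-\tau)/d}.
\]
\end{theorem}

\begin{proof}
Fix an integer $p$ with $\vartheta p\ge(K+2)d$. Let $\rho:=c_2M^{-1/d}$ with a small $c_2\le1$. By counting, some ball $B(x_0,\rho)\subseteq\cD_0$ misses $Y$. Put $B:=B(x_0,\rho^{1+\vartheta}/2)$.

Let $w$ be either $\cG_1u$ with $u\in\cU_\Omega$, or $G_1(\cdot,y)$ with $y\in Y$. Since $\rho\Omega\le1$, interior estimates for the Laplacian give $|\nabla^{j+1}w|\le C_j\rho^{-d-j}$ on $B$ for all $j\ge0$. Hence, on $B$, the field $\nabla w$ differs from its Taylor polynomial of degree $p-1$ at $x_0$ by at most $C_p\rho^{\vartheta p-d}$, and both are bounded by $C_p\rho^{-d}$.

For $1+\gamma\in\cC$ with $\supp\gamma\subseteq B$, define a bilinear form on $L_2(B)^d$ by
\[
 T_\gamma(F,F'):=\int_B\gamma\,\big(F+\nabla\cG_{1+\gamma}\dv(\gamma F)\big)\cdot F' .
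\]
By the energy estimate, it is bounded uniformly in $\gamma$ and depends continuously on $\gamma$. Applying \eqref{eq:res} twice gives
\[
 \cG_{1+\gamma}u(y)-\cG_1u(y)=-T_\gamma\big(\nabla\cG_1u,\nabla G_1(\cdot,y)\big).
\]
The restriction of $T_\gamma$ to polynomial fields of degree less than $p$ is described by $Q$ numbers, where $Q$ depends only on $p$ and $d$. Take a bump space in $B$ of dimension $Q+1$ and scale $c_p\rho^{1+\vartheta}$. By the Borsuk--Ulam theorem, the sphere of Lemma~\ref{lem:sep} contains a $\gamma$ for which $T_\gamma$ and $T_{-\gamma}$ agree on these fields.

Put $a_\pm:=1\pm\gamma$. The data of $a_+$ and $a_-$ differ by at most $C_p\rho^{\vartheta p-2d}\le C_pc_2^{Kd}M^{-K}$, where $C_p$ does not depend on $c_2$. For small $c_2$ this is at most $M^{-K}$. Lemma~\ref{lem:sep} gives the second claim.
\end{proof}

\begin{remark}[Sum or product]
If data errors of size $M^{-K}$ are allowed, no rule trained on inputs from $\cU_\Omega$ can tell $a_+$ from $a_-$. For a bounded subset of $C^\infty(\overline\cD)$ we may take $\Omega=1$. Then no number of training pairs improves the exponent $(\sigma-\tau)/d$ of the oracle rate. For the first $N$ Fourier modes of a cube containing $\cD$ we have $\Omega\asymp N^{1/d}$. The error is then at least of order $(N+m)^{-(\sigma-\tau)/d}$, up to an arbitrarily small change of the exponent. For $N=m^\kappa$ and large $K$, Mat\'ern inputs achieve $(Nm)^{-(\sigma-\tau)/d}$ at the same precision.
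\end{remark}

\section{Conclusion}\label{sec:conclusion}

For the forcing-to-solution map of the Darcy equation under Assumption~\ref{ass}, training size and output resolution enter the minimax error only through their product, once the grid is sufficiently fine and quasi-uniform and $N\ge C_0\log m$. Mat\'ern inputs on one fixed grid attain the order $(Nm)^{-(\sigma-\tau)/d}$, and no prescribed choice of inputs and points does better. With smooth inputs and algebraic precision, the oracle exponent cannot be improved.

Several questions remain. The fit \eqref{eq:estimator} is not convex, and we make no claim about its computational cost. The precision required in Corollary~\ref{cor:budget} increases with the regularity of the inputs, and we have not treated noise of fixed variance. The upper bound also does not cover fewer than $C_0\log m$ training pairs, matrix-valued coefficients, or coefficients that are unknown up to the boundary.

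\end{document}
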